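# Limits of Prespecified Convex Formulations in Data-Driven Optimization: First-Order Improvements in the Symmetric Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Wang (2026) showed that distributionally robust optimization (DRO) with a radius of constant order can reduce the leading term in the excess risk of empirical optimization (EO). We ask how much of this gain one formulation can deliver when the noise law is unknown. We work in the least-squares location problem, with symmetric noise of finite variance and finite Fisher information. We consider convex objectives of the residuals that are invariant under permutations and sign changes, are minimized only at zero, and are chosen before the data are seen. These include divergence-based and Wasserstein DRO with any deterministic sequence of radii.

We prove a lower bound on the risks that such a formulation can attain on a finite family of noise laws, and show that it is exact under a strict feasibility condition. It follows that no such formulation is efficient at two distinct log-concave laws of equal entropy. The loss can be arbitrarily large. We construct a family of log-concave laws on which a two-stage perturbation of EO removes almost all of the excess risk, as does DRO tuned to the true law. Yet every prespecified convex formulation either gains almost nothing at most of these laws or is far worse than EO at one nearly normal law. We also characterize the laws at which DRO that reweights the sample can give a first-order improvement. Laplace and Student noise are not among them.

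## 1. Introduction

We study the stochastic optimization problem

$$\min_{\theta\in\mathbb R}\ Z(\theta):=\mathbb E[(\theta-\xi)^2],\qquad \xi=\theta^*+\epsilon, \tag{1}$$

given i.i.d. observations $\xi_1,\dots,\xi_n$. The noise $\epsilon$ has an unknown law $P$ that is symmetric about zero. The excess risk of a decision is $R(\theta)=(\theta-\theta^*)^2$. The empirical optimization (EO) solution is the sample mean, whose expected excess risk is $\sigma^2/n$ with $\sigma^2=\mathbb E\epsilon^2$.

Lam and Wang (2026) analyze modifications of EO, which they call EO+ methods, and ask when these lower the leading constant of the risk. Their answer calls for correct side information and a hyperparameter of constant order. Problem (1), with symmetry as the side information, is the case they use to derive their Table 1 and to run their main regression experiment.

They describe two routes to a gain. One solves a modified optimization problem, such as distributionally robust optimization (DRO). The other solves EO and then perturbs the solution, using a coefficient estimated from the data. The two routes perform similarly in their experiment, where the first is tuned using the true law.

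A well-designed formulation might remove the need for this tuning. The worst-case distribution in DRO responds to the data, so one ambiguity set acts like different losses under different noise laws. This raises a question: *Can a single convex formulation, with a sufficiently rich ambiguity set, collect the available first-order gain without being told the noise law?*

**Our Contributions.** We show that it cannot. All results concern (1), with noise of finite variance and finite Fisher information. A *convex formulation* is a symmetric convex objective of the residuals that is chosen without looking at the data (Definition 1).

*1. Characterization of Attainable Risks.* Theorem 1 bounds from below the risk constants of every convex formulation on a finite family of laws. It needs no smoothness or separability, and the objective may vary arbitrarily with $n$. The bound is exact under a strict feasibility condition. It implies that efficiency at two distinct log-concave laws of equal entropy is impossible (Theorem 2).

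*2. An Unbounded Gap between the Two Routes.* For every $\tau\in(0,1)$, Theorem 3 constructs log-concave laws $P_0,\dots,P_N$ with variances near one. A single perturbed EO solution has risk constant at most $1+\tau$ at $P_0$ and at most $\tau$ at all the others. Every convex formulation with constant at most $1/\tau$ at $P_0$ has constant at least $1-\tau$ at all but a fraction $\tau$ of the others.

*3. An Exact Criterion for Reweighting DRO.* Theorem 4 determines the laws at which some DRO method that reweights the sample improves on EO at first order. It covers every $f$-divergence and every deterministic sequence of radii.

### 1.1. Other Related Literature

**Improvements over EO.** Lam (2021) rules out first-order gains for a broad class of modifications of EO in the absence of side information. Gotoh et al. (2023) obtain higher-order gains from small robust or optimistic perturbations. Our lower bounds apply when the side information is correct and a large first-order gain exists.

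**Adaptive and Convex Estimation.** The information bound in (1) can be attained without knowing $P$ (Stone 1975; see Laha 2021 for log-concave noise). Gastwirth (1966) studies the best compromise among several laws within linear rank procedures. Feng et al. (2024) find the smallest asymptotic variance of a separable convex loss at one law, and attain it by estimating the loss from the data. For a single law, Theorem 1 extends their bound to non-separable objectives. That bound equals the information bound at every log-concave law, so it does not detect the barrier found here.

**Limits of Convex Procedures.** The closest work in spirit is Celentano (2019). He shows that non-separable symmetric convex *penalties* in Gaussian models behave as adaptive procedures, and gives a sufficient condition for a procedure to be implementable in this way. He raises the prospect of a penalty that selects the right estimator for each distribution. We answer the corresponding question for objectives of the residuals in the negative.

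Other barriers concern convex penalties in high dimensions (Celentano and Montanari 2022), and separable convex losses under contamination or in planted models (Chen et al. 2020, Compton and Schramm 2026). We know of no earlier lower bound on the simultaneous efficiency of all symmetric convex objectives. Our ordering argument and its converse are adapted from revealed preference theory (Afriat 1967).

Section 2 gives the framework, Section 3 the characterization, and Section 4 the unbounded gap. Section 5 treats specific ambiguity sets, and Section 6 discusses scope. Proofs are in the appendices.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The closed cone of nonnegative nonincreasing functions in this space is $\mathcal K$. For $x\in\mathbb R_+^n$, the step function $x^\downarrow\in\mathcal K$ equals the $i$th largest entry of $x$ on $((i-1)/n,i/n]$. For a vector $e$, $|e|$ is taken entrywise.

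## 2. Convex Formulations and Comparison Framework

Every noise law in this paper satisfies the following condition.

**Assumption 1 (Noise Law).** The law $P$ has an even, absolutely continuous density $f$, finite variance $\sigma^2$, and finite Fisher information $I=\int f'^2/f$.

The *risk constant* of a method $\hat\theta_n$ is

$$C(P):=\limsup_{n\to\infty}\ n\,\mathbb E[R(\hat\theta_n)],$$

where $\theta^*$ is fixed and arbitrary. The method achieves a *first-order improvement* at $P$ if $C(P)<\sigma^2$. It is *efficient* at $P$ if $C(P)\le 1/I$.

**Definition 1 (Convex Formulation).** A convex formulation returns a measurable selection

$$\hat\theta_n\in\arg\min_{\theta\in\mathbb R}F_n(\xi_1-\theta,\dots,\xi_n-\theta).$$

Here $F_n:\mathbb R^n\to\mathbb R$ is convex, is invariant under permutations and sign changes of the coordinates, and satisfies $F_n(e)>F_n(0)$ for $e\ne0$. It may be drawn at random, independently of the data.

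**Example 1 (DRO).** Suppose an adversary replaces each observation by a nonnegative measure $\nu_i$ of displacements, where the masses of $\nu_1,\dots,\nu_n$ sum to one. The worst-case cost is

$$F_n(e)=\sup_{(\nu_1,\dots,\nu_n)\in\mathcal A_n}\ \sum_{i=1}^n\int(e_i+z)^2\,\nu_i(dz).$$

Definition 1 holds if $F_n$ is finite and $\mathcal A_n$ is fixed in advance, closed under permutations, and closed under reflecting any one $\nu_i$. For its last requirement, place the heaviest measure at the largest $|e_i|$ and reflect so that all cross terms are nonnegative. This gives $F_n(e)\ge F_n(0)+\max_ie_i^2/n$.

Taking $\nu_i=w_i\delta_0$ gives $f$-divergence balls supported on the sample and conditional value-at-risk (CVaR). Taking each mass equal to $1/n$ gives Wasserstein balls of order $p\in[2,\infty]$. Combinations of the two are also covered.

**Example 2 (M-Estimators and Rank Objectives).** Definition 1 includes $\sum_i\varphi(e_i)$ for every even convex $\varphi$ that is minimized only at zero. It also includes the signed-rank objective $\langle\psi,|e|^\downarrow\rangle$ for every nonzero $\psi\in\mathcal K$.

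We describe a law through its quantiles. Let $Q(v)=\inf\{x\ge0:P(|\epsilon|>x)\le v\}$. Let $s=-f'/f$, with $s=0$ where $f=0$, and put $J=s\circ Q$. Then

$$\|Q\|^2=\sigma^2,\quad \|J\|^2=I,\quad\langle J,Q\rangle=1,\quad g(v):=\int_0^vJ=2f(Q(v)). \tag{2}$$

If $P$ is log-concave, then $J\in\mathcal K$ and

$$Q(v)=\int_v^1\frac{dw}{g(w)}. \tag{3}$$

Conversely, every nonzero $J\in\mathcal K$ comes from a log-concave law satisfying Assumption 1. Define $g(v)=\int_0^vJ$, define $Q$ by (3), and set $f(\pm Q(v))=g(v)/2$, with $f=0$ beyond $Q(0+)$. Then $(\log f)'(Q(v))=-J(v)$.

For the standard normal law, $Q=J=G$, where $G(v):=\Phi^{-1}(1-v/2)$. We write $\gamma(v)=\int_0^vG$.

## 3. Convex Formulations: Characterization of Attainable Risks

Fix laws $P_1,\dots,P_k$, with associated quantities $Q_j,J_j,g_j,I_j$. For an ordering $\pi$ of the indices, write $i\prec j$ if $i$ comes before $j$. Define

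$$\kappa_j^\pi:=\max\big\{\langle\psi,J_j\rangle:\ \psi\in\mathcal K,\ \|\psi\|\le1,\ \langle\psi,Q_i-Q_j\rangle\le0\ \text{ for all } i\prec j\big\}. \tag{4}$$

Call $\pi$ *strictly feasible* if, for each $j$, some $\psi\in\mathcal K$ has $\langle\psi,Q_i-Q_j\rangle<0$ for all $i\prec j$.

**Theorem 1 (Characterization of Attainable Risks).** *Let $P_1,\dots,P_k$ satisfy Assumption 1.*

*(a) For every convex formulation there is a probability vector $(p_\pi)$ on the orderings such that*

$$C(P_j)\ \ge\ \sum_{\pi:\,p_\pi>0}\frac{p_\pi}{(\kappa_j^\pi)^2}\qquad\text{for all }j, \tag{5}$$

*with the convention $1/0=\infty$.*

*(b) Suppose $(p_\pi)$ is supported on strictly feasible orderings, and let $\tau>0$. Then some convex formulation has $C(P_j)$ at most the right side of (5) plus $\tau$, for all $j$.*

The proof of (a) has two parts. The first concerns a single law. Sort a subgradient of $F_n$ at the absolute noise values and normalize it to a unit vector $\psi\in\mathcal K$. Whether $\hat\theta_n$ exceeds a given point is decided by a weighted sum of residual signs. A shift of order $n^{-1/2}$ biases these signs while leaving the law of the magnitudes almost unchanged. This shows that the classical variance formula $\langle\psi,J\rangle^{-2}$ is a lower bound for every convex formulation, however irregular.

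The second part links different laws. Draw one sample from each law and order the laws by the values of $F_n$ on these samples. If $i\prec j$, the $i$th sample lies in the sublevel set through the $j$th sample. The subgradient at the $j$th sample therefore satisfies the constraint in (4), up to sampling error.

### 3.1. Implications for Adaptation

Efficiency at $P_j$ requires $\psi$ to be proportional to $J_j$. However, $J$ is the gradient of the entropy as a function of $Q$, and the entropy is *concave* in $Q$ (McCann 1997). The subgradients of a convex objective cannot follow it.

**Theorem 2 (No Efficiency at Two Laws).** *Let $P_1\ne P_2$ be log-concave laws that satisfy Assumption 1 and have the same differential entropy. Then $\langle J_1,Q_2\rangle>1$ and $\langle J_2,Q_1\rangle>1$. Every convex formulation satisfies*

$$\max_{j=1,2}I_j\,C(P_j)\ge1+\frac\Delta2,\qquad\text{where }\ \Delta:=\min_{i\ne j}\frac{(\langle J_j,Q_i\rangle-1)^2}{I_j\,\|Q_1-Q_2\|^2}>0.$$

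Any two log-concave laws can be given equal entropy by rescaling one of them. A convex formulation can therefore be efficient on at most one entire log-concave scale family.

**Example 3 (Normal and Laplace Noise).** Consider a convex formulation that is efficient at every centered normal law. This is necessary if it is never to lose to EO at first order. Let $P$ be the standard Laplace law, so that $J\equiv1$, $I=1$ and $\sigma^2=2$. Put $\rho=\langle G,Q\rangle$.

Compare $P$ with $N(0,t^2)$ for $t<\rho$. Since $\langle G,Q-tG\rangle>0$, efficiency at the normal law forces all the weight in (5) onto the ordering that puts the normal law first. Projecting $J$ onto the half-space in (4) and letting $t\uparrow\rho$ gives

$$C(P)\ge\Big(1-\frac{(\rho\sqrt{2/\pi}-1)^2}{2-\rho^2}\Big)^{-1}.$$

Numerically, $\rho\approx1.388$ and the bound is about $1.18$, against an information bound of $1$.

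## 4. An Unbounded Gap between Convex Formulations and Perturbed EO

In problem (1), the directionally perturbed EO solutions of Lam and Wang (2026) include

$$\hat\theta=\bar\xi+\frac{\widehat H}{n}\sum_{i=1}^nm(\xi_i-\bar\xi). \tag{6}$$

Here $\bar\xi$ is the sample mean, $m$ is an odd vector-valued function, and $\widehat H$ is a data-driven row vector. The classical one-step argument shows that (6) faces no barrier on a finite family.

**Proposition 1 (Perturbed EO Adapts).** *Let $P_1,\dots,P_k$ satisfy Assumption 1 and let $\tau>0$. Some solution (6), with $m$ smooth and bounded and $\widehat H$ bounded, has $C(P_j)\le1/I_j+\tau$ for all $j$.*

Convex formulations can miss almost the whole of this gain, even when they are designed with knowledge of the family.

**Theorem 3 (Unbounded Gap).** *For every $\tau\in(0,1)$ there are log-concave laws $P_0,\dots,P_N$ that satisfy Assumption 1 and have the following properties. Their variances lie in $[1-\tau,1+\tau]$. Their Fisher informations satisfy $1\le I_0\le1+\tau$ and $I_k\ge1/\tau$ for $k\ge1$. Moreover:*

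*(a) Every convex formulation with $C(P_0)\le1/\tau$ has $C(P_k)\ge1-\tau$ for all but at most $\tau N$ indices $k\ge1$.*

*(b) For each $k\ge1$, CVaR-DRO at a level that depends on $k$ has $C(P_k)\le\tau$.*

*(c) A single solution (6) has $C(P_0)\le1+\tau$ and $C(P_k)\le\tau$ for all $k\ge1$.*

*In particular, for every convex formulation, the supremum of $I\cdot C(P)$ over log-concave laws satisfying Assumption 1 is infinite.*

The law $P_0$ is a normal law with $N$ faint drops in its tail density, at widely separated tail probabilities. Together the drops carry little information. The law $P_k$ makes the $k$th drop steep, which creates a large amount of information, and is then dilated very slightly.

The dilation is chosen so that both relative positions of $0$ and $k$ are costly. If $0\prec k$, the subgradient at $P_k$ puts too little weight on the steep drop to use it. If $k\prec0$, the subgradient at $P_0$ must put weight on the $k$th faint drop. Relative to the useful part of that subgradient, this weight has squared norm of order $(\log N)^2/N$. The drops are nearly orthogonal, so this can be afforded for only a small fraction of the indices.

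## 5. Implications for Ambiguity Sets in DRO

For the most common ambiguity sets, a restriction appears even when $P$ is known. A *reweighting DRO* method uses

$$F_n(e)=\max_{w\in\mathcal W_n}\sum_iw_ie_i^2,$$

where $\mathcal W_n$ is a deterministic, nonempty, closed, convex and permutation-invariant subset of the probability simplex.

**Theorem 4 (Criterion for Reweighting DRO).** *Let $P$ satisfy Assumption 1. Some reweighting DRO method achieves a first-order improvement at $P$ if and only if*

$$2xf(x)+P(|\epsilon|>x)\ >\ \sigma^{-2}\,\mathbb E\big[\epsilon^2\mathbf 1_{\{|\epsilon|>x\}}\big]\quad\text{for some }x>0. \tag{7}$$

*Condition (7) fails whenever $s(x)/x$ is nonincreasing on $(0,\infty)$. This includes Laplace noise and Student noise with more than two degrees of freedom.*

Table 1 of Lam and Wang (2026) reports least-squares improvements under Laplace and Student noise, for a $\chi^2$ family with a robust branch and an optimistic branch. Their introduction attributes the Laplace improvement to DRO. By Theorem 4, these gains can come only from the optimistic branch. No change of divergence or of deterministic radii lets the robust branch achieve them.

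Ambiguity sets that move the observations behave differently. Fix $\lambda>0$, and let the adversary add $\lambda W$ to a draw from the empirical distribution. The variable $W$ may depend on that draw, subject to $\Pr(|W|>x)\le2(1-\Phi(x))$ for all $x>0$. By the rearrangement inequality, the worst-case cost is

$$F_n(e)=\big\||e|^\downarrow+\lambda G\big\|^2. \tag{8}$$

This objective mixes least squares with the normal-scores rank objective. The next result is the theorem of Chernoff and Savage (1958) in DRO form, and its proof follows Gastwirth and Wolff (1968).

**Proposition 2 (An Ambiguity Set with No First-Order Loss).** *Let $P$ satisfy Assumption 1 and put $\rho=\langle G,Q\rangle$. Formulation (8) has*

$$C(P)\le\rho^2+\frac{\rho^2(\sigma^2-\rho^2)}{(\rho+\lambda)^2}\le\sigma^2,$$

*and the last inequality is strict unless $P$ is normal.*

Thus one convex formulation gains at every non-normal law. Theorem 3 shows that no convex formulation secures a fixed share of the gain that is available.

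## 6. Further Discussions

**Data-Dependent Tuning.** Definition 1 excludes cross-validated radii, plug-in scale estimates, estimated losses, penalties on $\theta$, and nonconvex optimistic formulations. Our results show that adaptation requires a step outside this class. The estimated coefficient in (6) is one such step.

**Size of the Effect.** All bounds are asymptotic in $n$ at fixed laws. The construction in Theorem 3 has $\log N=O(\tau^{-12})$ and uses very small tail probabilities, so it makes no prediction at moderate sample sizes. We have not determined the sharp growth of the gap in $N$.

**Regression Designs.** Problem (1) is linear regression with a constant feature, so the lower bounds limit any guarantee that covers this design. We have not characterized the attainable risks for other designs.

# Appendices

## A. Proofs for Section 3

### A.1. Helper Lemmas

Let $a\in(0,\infty)^n$ have distinct entries, and let $c=c(a)$ be the subgradient of $F_n$ at $a$ with the smallest norm. Since $a$ does not minimize $F_n$, we have $c\ne0$. The subgradient inequality applied to a sign change gives $c_i\ge0$. Applied to a transposition, it gives $(c_i-c_j)(a_i-a_j)\ge0$. So $c$ is ordered like $a$, and permutation invariance yields

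$$F_n(a')\ge F_n(a)+\langle nc^\downarrow,\,a'^\downarrow-a^\downarrow\rangle\qquad\text{for all }a'\in\mathbb R^n_+. \tag{9}$$

Put $u(a)=c/(\sum_ic_i^2)^{1/2}$. Taking $a=(|\epsilon_1|,\dots,|\epsilon_n|)$, define

$$\hat Q_n=a^\downarrow,\qquad\tilde\psi_n=nc^\downarrow,\qquad\psi_n=\tilde\psi_n/\|\tilde\psi_n\|=\sqrt n\,u^\downarrow,$$

$$\kappa_n=\langle\psi_n,J\rangle,\qquad T_n=\sum_iu_i\operatorname{sgn}\epsilon_i,\qquad U_n=\sqrt n(\hat\theta_n-\theta^*).$$

Given $a$ and $F_n$, the variable $T_n$ has mean zero, variance one, and fourth moment at most three.

Finite variance gives $\|\hat Q_n-Q\|\to0$ almost surely, since this is convergence of the empirical law in the 2-Wasserstein distance. Also $\|s\circ\hat Q_n-J\|\to0$ in probability. This is immediate when $s$ is Lipschitz. In general, approximate $s$ by a Lipschitz $s_0$ and use $\mathbb E\|(s-s_0)\circ\hat Q_n\|^2=\|(s-s_0)\circ Q\|^2$.

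The first lemma uses the standard device of inverting a monotone estimating equation (Huber 1964).

**Lemma 1 (Reduction to Signs).** *For every convex formulation, $t\in\mathbb R$ and $\delta>0$,*

$$\Pr(U_n\ge t)\ge\Pr(T_n>t\kappa_n+\delta)-o(1),\qquad\Pr(U_n\le t)\ge\Pr(T_n<t\kappa_n-\delta)-o(1).$$

*Proof.* Put $h=t/\sqrt n$, $e_i=\epsilon_i-h$, $a_i=|e_i|$ and $S_i=\operatorname{sgn}e_i$. By sign invariance, $(c_i(a)S_i)_i$ is a subgradient at $e$. Hence

$$F_n(\xi_1-\theta,\dots,\xi_n-\theta)\ge F_n(e)-(\theta-\theta^*-h)\sum_ic_iS_i .$$

So $\sum_iu_iS_i>0$ forces $U_n\ge t$, and $\sum_iu_iS_i<0$ forces $U_n\le t$.

The $a_i$ are i.i.d. with density $p_h(x)=f(x+h)+f(x-h)$ on $(0,\infty)$. Given $a$, the signs are independent with means

$$b_i=\frac{f(a_i+h)-f(a_i-h)}{p_h(a_i)},$$

where $0/0=0$. Assumption 1 implies differentiability in quadratic mean (Lehmann and Romano 2005, Section 12.2):

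$$\sqrt{f(\cdot\pm h)}=\sqrt f\,(1\mp hs/2)+o(h)\quad\text{in }L^2(\mathbb R). \tag{10}$$

The map $(y,z)\mapsto\sqrt{y^2+z^2}$ is 1-Lipschitz. Therefore, in $L^2(0,\infty)$,

$$\sqrt{p_h}=\sqrt{p_0}\sqrt{1+h^2s^2/4}+o(h)=\sqrt{p_0}+o(h),$$

where the last step is dominated convergence. The squared Hellinger distance is $o(1/n)$, so the total variation distance between the $n$-fold products tends to zero. At a cost of $o(1)$, we may draw the $a_i$ from $p_0$ while keeping the same conditional law for the signs.

Let $z_i^\pm=\sqrt{f(a_i\pm h)/f(a_i)}-1$. By (10), $\sum_i(z_i^\pm\pm hs(a_i)/2)^2=o_p(1)$. Since $I<\infty$, it follows that $\max_i|z_i^\pm|=o_p(1)$ and $\sum_i(z_i^\pm)^2=O_p(1)$. The expansion $b_i=z_i^+-z_i^-+O((z_i^+)^2+(z_i^-)^2)$ then gives

$$\sum_i(b_i+hs(a_i))^2=o_p(1),\qquad\max_i|b_i|=o_p(1).$$

Given $a$, couple each $S_i$ to a fair sign $S_i^0$, independently across $i$, so that they differ with probability $|b_i|/2$. Then $\sum_iu_i(S_i-S_i^0)$ has conditional mean $\sum_iu_ib_i$ and conditional variance at most $2\max_i|b_i|$. Since $u$ is a unit vector,

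$$\sum_iu_iS_i=\sum_iu_iS_i^0-h\sum_iu_is(a_i)+o_p(1).$$

The pair $(a,S^0)$ has the law of the magnitudes and signs of the unshifted noise. Under this identification the first term is $T_n$, and $h\sum_iu_is(a_i)=t\langle\psi_n,s\circ\hat Q_n\rangle=t\kappa_n+o_p(1)$. Both claims follow. ∎

**Lemma 2 (Risk Lower Bound).** *For every convex formulation and $\eta>0$,*

$$\mathbb EU_n^2\ge\mathbb E\big[(\kappa_n^++\eta)^{-2}\big]-o(1),\qquad\text{where }\kappa_n^+=\max(\kappa_n,0).$$

*Proof.* Put $K=\kappa_n^++\eta$ and $Y=(|T_n|-\delta)^+/K$. For $t>0$, Lemma 1 applied at $t$ and $-t$ gives $\Pr(|U_n|\ge t)\ge\Pr(Y>t)-o(1)$. Multiply by $2t$ and integrate over $(0,L)$. Bounded convergence gives $\mathbb EU_n^2\ge\mathbb E\min(L^2,Y^2)-o(1)$.

Now $\min(L^2,Y^2)\ge Y^2-Y^4/L^2$. The conditional moments of $T_n$ give

$$\mathbb E\min(L^2,Y^2)\ge\mathbb EK^{-2}-\frac{2\delta}{\eta^2}-\frac3{L^2\eta^4}.$$

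Since $\delta$ and $L$ are arbitrary, the claim follows. ∎

**Lemma 3 (Exact Risk).** *Suppose $F_n$ is deterministic and the objective is strongly convex in $\theta$, with a modulus independent of $n$ and of the data. Suppose also that $\|\tilde\psi_n\|\le c_0(1+\|\hat Q_n\|)$ for a constant $c_0$, and that $\|\tilde\psi_n-\psi\|=o_p(1)$ for a fixed $\psi$ with $\langle\psi,J\rangle>0$. Then $C(P)=\|\psi\|^2/\langle\psi,J\rangle^2$.*

*Proof.* We have $\max_iu_i^2=\int_0^{1/n}\psi_n^2=o_p(1)$, so $T_n\Rightarrow N(0,1)$ by Lindeberg's theorem applied conditionally. Also $\kappa_n\to\kappa:=\langle\psi,J\rangle/\|\psi\|$ in probability. The two bounds in Lemma 1 give $U_n\Rightarrow N(0,\kappa^{-2})$.

Strong convexity bounds $|U_n|$ by a constant times $\sqrt n\,|\sum_ic_i\operatorname{sgn}\epsilon_i|=\|\tilde\psi_n\|\,|T_n|$. The variables $\|\hat Q_n\|^2=n^{-1}\sum_i\epsilon_i^2$ are uniformly integrable, and $T_n$ has conditional fourth moment at most three. Hence $U_n^2$ is uniformly integrable, and $\mathbb EU_n^2\to\kappa^{-2}$. ∎

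**Lemma 4 (Quantile Pairing).** *If $\psi\in\mathcal K$ and $\Psi(v)=\int_0^v\psi$, then $\langle\psi,Q\rangle\ge\int_0^1\Psi/g$.*

*Proof.* By Fubini's theorem, $\langle\psi,Q\rangle=\int_0^\infty\Psi(P(|\epsilon|>x))\,dx$. Restrict the integral to $\{f>0\}$ and substitute $v=P(|\epsilon|>x)$. ∎

### A.2. Proof of Theorem 1

*Part (a).* Draw independent noise samples $\epsilon^{(1)},\dots,\epsilon^{(k)}$ of size $n$ from the $k$ laws, and use the same $F_n$ for all of them. Let $\pi_n$ list the indices in increasing order of $F_n(\epsilon^{(j)})$, breaking ties by index. If $i\prec j$ in $\pi_n$, then (9) gives $\langle\psi_n^{(j)},\hat Q_n^{(i)}-\hat Q_n^{(j)}\rangle\le0$. Hence

$$\langle\psi_n^{(j)},Q_i-Q_j\rangle\le2\max_l\|\hat Q_n^{(l)}-Q_l\|=o_p(1).$$

The set $\{\psi\in\mathcal K:\|\psi\|\le1\}$ is weakly compact. So if the zero on the right of the constraints in (4) is replaced by $\delta$, the optimal value decreases to $\kappa_j^\pi$ as $\delta\downarrow0$. Thus, for every $\eta>0$, we have $\kappa_n^{(j)}\le\kappa_j^{\pi_n}+\eta$ with probability tending to one.

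Choose a subsequence along which $\Pr(\pi_n=\pi)$ converges to some $p_\pi$ for every $\pi$. Lemma 2 gives $C(P_j)\ge\sum_\pi p_\pi(\kappa_j^\pi+2\eta)^{-2}$. Let $\eta\downarrow0$.

*Part (b).* By randomizing $F_n$, it suffices to treat one strictly feasible ordering, say $1\prec\dots\prec k$. Add a small multiple of a strictly feasible function to a maximizer in (4). This gives $\phi_j\in\mathcal K$ with $\langle\phi_j,Q_i-Q_j\rangle<0$ for all $i<j$. Whenever $\kappa_j^\pi>0$, we can also ensure that $\langle\phi_j,J_j\rangle>0$ and $\|\phi_j\|^2/\langle\phi_j,J_j\rangle^2\le(\kappa_j^\pi)^{-2}+\tau/2$.

Define $L_j(q)=A_j+B_j\langle\phi_j,q-Q_j\rangle$ recursively, starting from $A_1=0$ and $B_1=1$. First take $A_j>\max_{i<j}L_i(Q_j)$. Then take $B_j>0$ so large that $L_j(Q_i)<A_i$ for all $i<j$. By construction, $L_j(Q_j)>L_i(Q_j)$ for every $i\ne j$.

For $\delta>0$, the objective

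$$F_n(e)=\max_jL_j(|e|^\downarrow)+\delta\,\big\||e|^\downarrow\big\|^2$$

satisfies Definition 1 and is $2\delta$-strongly convex in $\theta$. Under $P_j$, with probability tending to one, the maximum at $e=\epsilon$ is attained only by $j$. On that event, $\tilde\psi_n$ equals $2\delta\hat Q_n$ plus the step function of cell averages of $B_j\phi_j$. So Lemma 3 applies with $\psi=B_j\phi_j+2\delta Q_j$ whenever $\kappa_j^\pi>0$. Taking $\delta$ small proves the claim. When $\kappa_j^\pi=0$ there is nothing to prove. ∎

### A.3. Proof of Theorem 2

By (2), the entropy of $P_j$ is $-\int_0^1\log(g_j/2)$. For $i\ne j$, Lemma 4 and Jensen's inequality give

$$\langle J_j,Q_i\rangle\ge\int_0^1\frac{g_j}{g_i}\ge\exp\int_0^1\log\frac{g_j}{g_i}=1.$$

Equality would force $g_1=g_2$, and hence $P_1=P_2$ by (3). So $\langle J_j,Q_i-Q_j\rangle=\langle J_j,Q_i\rangle-1>0$.

Suppose $i\prec j$. Then $\kappa_j^\pi$ is at most the norm of the projection of $J_j$ onto the half-space $\{\psi:\langle\psi,Q_i-Q_j\rangle\le0\}$. This gives $(\kappa_j^\pi)^2\le I_j(1-\Delta)$. Also $(\kappa_i^\pi)^2\le I_i$. By (5), $I_1C(P_1)+I_2C(P_2)\ge2+\Delta$. ∎

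## B. Proofs for Section 4

### B.1. Proof of Proposition 1

We may assume the laws are distinct. Choose an odd, smooth, compactly supported $m_j$ close to the score $s_j$ in $L^2(P_j)$. Since $\mathbb E_jm_j'=\mathbb E_j[m_js_j]$, we can arrange that $\mathbb E_jm_j^2/(\mathbb E_jm_j')^2\le1/I_j+\tau$. Put $m=(m_1,\dots,m_k)^\top$.

Let $\hat\jmath$ index the law nearest in Kolmogorov distance to the empirical law of the $\xi_i-\bar\xi$. Let $\widehat H$ have the entry $1/\mathbb E_{\hat\jmath}m_{\hat\jmath}'$ in position $\hat\jmath$ and zeros elsewhere. Under $P_j$, we have $\hat\jmath=j$ with probability tending to one. A Taylor expansion then gives

$$\sqrt n(\hat\theta-\theta^*)=\frac{n^{-1/2}\sum_im_j(\epsilon_i)}{\mathbb E_jm_j'}+o_p(1).$$

The left side is bounded in absolute value by a constant times $\sqrt n|\bar\epsilon|+\sum_l|n^{-1/2}\sum_im_l(\epsilon_i)|$. The square of this bound is uniformly integrable, so the second moments converge. ∎

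### B.2. Proof of Theorem 3

*Step 1: Construction.* Put $\eta=\tau^2/16$. Choose $N$ so large that

$$r:=\eta^4/N\qquad\text{satisfies}\qquad D:=\log(1/r)\ge7\eta^{-6}.$$

Put $\beta=\eta/\sqrt N$. The number $v_1>0$ will be chosen last and taken sufficiently small. For $k=1,\dots,N$, set

$$v_k=(r/4)^{2(k-1)}v_1,\qquad\alpha_k=rv_k,\qquad b_k=\beta\sqrt{v_k}=\sqrt{\alpha_k}/\eta.$$

Let $\chi_v=v^{-1/2}\mathbf 1_{(0,v)}$ and $y_k(v)=v_k^{-1/2}\log^+(v_k/v)$. Direct integration gives

$$\langle\chi_{v_i},\chi_{v_j}\rangle=(r/4)^{|i-j|},\qquad\langle y_i,y_j\rangle=(r/4)^{|i-j|}\big(2+2|i-j|\log(4/r)\big).$$

The row sums of these two Gram matrices are at most $2$ and $3$. Therefore, for every index set $S$ and every $\psi$,

$$\Big\|\beta\sum_{j\in S}\chi_{v_j}\Big\|\le2\eta,\qquad\sum_{k=1}^N\langle\psi,y_k\rangle^2\le3\|\psi\|^2. \tag{11}$$

Define elements of $\mathcal K$ by

$$J_0=G+\beta\sum_{j=1}^N\chi_{v_j},\qquad\tilde J_k=J_0-\beta\chi_{v_k}+\eta^{-1}\chi_{\alpha_k}.$$

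The integral of $J_0$ is $g_0(w)=\gamma(w)+\sum_jb_j\min(1,w/v_j)$. The integral $\tilde g_k$ of $\tilde J_k$ is the same, except that the $k$th term is $b_k\min(1,w/\alpha_k)$. Let $Q_0$ and $\tilde Q_k$ be given by (3). Finally, put

$$\mu=\eta^2D\sqrt r/4,\qquad\delta_k=\mu v_k/\beta,\qquad Q_k=\tilde Q_k/(1-\delta_k).$$

Let $P_0,\dots,P_N$ be the log-concave laws with quantile functions $Q_0,\dots,Q_N$. Then $J_k=(1-\delta_k)\tilde J_k$ for $k\ge1$.

We have $\gamma\le g_0\le\tilde g_k\le\gamma+\sum_jb_j$, so $0\le\tilde Q_k\le Q_0\le G$. As $v_1\to0$, we have $\delta_k\to0$, and all these quantile functions converge to $G$ pointwise and in $L^2$. For small $v_1$, the variances therefore lie in $[1-\tau,1+\tau]$, and

$$\|Q_0-G\|\le\eta,\qquad1\le I_0\le(1+2\eta)^2\le1+\tau,\qquad I_k\ge\frac1{2\eta^2}\ge\frac1\tau.$$

*Step 2: The difference of the quantile functions.* Let $d_k=Q_0-\tilde Q_k$. We claim that

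$$\frac{v_k}\beta\cdot\frac{D\sqrt r}4\,\chi_{\alpha_k}\ \le\ d_k\ \le\ \frac{v_k}\beta\,y_k. \tag{12}$$

Since $\tilde g_k=g_0$ on $[v_k,1)$, the function $d_k$ vanishes there. On $(0,v_k)$ it equals $\int_v^{v_k}(1/g_0-1/\tilde g_k)$, which is nonincreasing in $v$. The upper bound follows from $g_0(w)\ge b_kw/v_k$ for $w\le v_k$.

For the lower bound, take $w\in[\alpha_k,v_k]$. We compare the other terms of $g_0(w)$ with the $k$th term, $b_kw/v_k$.

- Each term with $j<k$ equals $(r/4)^{k-j}b_kw/v_k$. Their sum is at most one third of the $k$th term.
- The terms with $j>k$ sum to at most $\sum_{j>k}b_j\le rb_k/3$. This is at most one third of the $k$th term.
- We have $\gamma(w)\le\sqrt w\,\|G\mathbf 1_{(0,v_1)}\|$, while $b_kw/v_k\ge\beta\sqrt{rw}$. For small $v_1$, $\gamma(w)$ is at most one third of the $k$th term.

Thus $g_0(w)\le2b_kw/v_k$ on $[\alpha_k,v_k]$. Also $\tilde g_k\ge b_k$ there. Consequently,

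$$d_k(\alpha_k)\ge\frac{v_k}{b_k}\Big(\frac D2-1\Big)\ge\frac{\sqrt{v_k}}\beta\cdot\frac D4.$$

Since $d_k$ is nonincreasing and $\mathbf 1_{(0,\alpha_k)}=\sqrt{rv_k}\,\chi_{\alpha_k}$, this proves (12).

*Step 3: The cost of each ordering.* By construction,

$$Q_0-Q_k=(d_k-\delta_kQ_0)/(1-\delta_k). \tag{13}$$

Suppose first that $0\prec k$, and let $\psi$ be feasible in (4) for the index $k$. By (13), $\langle\psi,d_k\rangle\le\delta_k\langle\psi,Q_0\rangle\le\delta_k$. The lower bound in (12) then gives $\langle\psi,\chi_{\alpha_k}\rangle\le\eta^2$. Together with (11), this yields

$$\kappa_k^\pi\le1+3\eta\qquad\text{whenever }0\prec k. \tag{14}$$

Suppose next that at least $\eta N$ indices precede $0$, and let $\psi$ be feasible for the index $0$. For each $k\prec0$, (13) gives $\langle\psi,d_k\rangle\ge\delta_k\langle\psi,Q_0\rangle$. The upper bound in (12) then gives $\langle\psi,y_k\rangle\ge\mu\langle\psi,Q_0\rangle\ge0$. By (11),

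$$\langle\psi,Q_0\rangle^2\le\frac3{\eta N\mu^2}=\frac{48}{\eta^9D^2}\le\eta^2.$$

Since $\|J_0-Q_0\|\le\|J_0-G\|+\|G-Q_0\|\le3\eta$, we obtain

$$\kappa_0^\pi\le4\eta\qquad\text{whenever at least }\eta N\text{ indices precede }0. \tag{15}$$

*Step 4: Part (a).* Take $(p_\pi)$ from Theorem 1(a), and let $p$ be the total weight of the orderings in (15). Then $1/\tau\ge C(P_0)\ge p/(16\eta^2)$, so $p\le\eta$.

Let $q_k$ be the total weight of the orderings with $k\prec0$. The average of $q_1,\dots,q_N$ is at most $p+\eta\le2\eta$. By Markov's inequality, $q_k\le\sqrt\eta$ for all but at most $2\sqrt\eta\,N\le\tau N$ indices. For each index with $q_k\le\sqrt\eta$, (5) and (14) give

$$C(P_k)\ge\frac{1-\sqrt\eta}{(1+3\eta)^2}\ge1-\tau.$$

*Step 5: Parts (b) and (c).* CVaR-DRO with tail fraction $\alpha_k$ is the reweighting method whose weights satisfy $w_i\le1/(n\alpha_k)$. It is 2-strongly convex in $\theta$. Its maximizing weights, sorted and multiplied by $n$, are the cell averages of $\alpha_k^{-1}\mathbf 1_{(0,\alpha_k)}$. Lemma 3 therefore applies at $P_k$, with $\psi$ proportional to $\tilde Q_k\mathbf 1_{(0,\alpha_k)}$.

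Put $x_k=\tilde Q_k(\alpha_k)$, which stays bounded away from zero as $v_1\to0$. On $(0,\alpha_k)$ we have $\tilde g_k(w)\ge b_kw/\alpha_k$, so

$$x_k\le\tilde Q_k(v)\le x_k+\eta\sqrt{\alpha_k}\log(\alpha_k/v).$$

Using $J_k\ge(1-\delta_k)\eta^{-1}\chi_{\alpha_k}$, we find for small $v_1$ that

$$C(P_k)\le\frac{\eta^2}{(1-\delta_k)^2}\Big(1+\frac{\eta\sqrt{2\alpha_k}}{x_k}\Big)^2\le2\eta^2\le\tau.$$

This proves (b). Part (c) is Proposition 1 with tolerance $\eta^2$.

Finally, (a) and the bounds on the informations give $\max_{0\le k\le N}I_kC(P_k)\ge(1-\tau)/\tau$ for every convex formulation. Letting $\tau\downarrow0$ proves the last assertion. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 4

Let $\Lambda(v)=\int_0^v(J-Q/\sigma^2)Q$. By (2), $\Lambda(0)=\Lambda(1)=0$. At $v=P(|\epsilon|>x)$, integration by parts shows that $\Lambda(v)$ is the left side of (7) minus the right side. So (7) holds if and only if $\Lambda(v)>0$ for some $v\in(0,1)$.

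*Necessity.* Suppose $\Lambda\le0$. For a reweighting method, every subgradient at $a$ has the form $c_i=2w_ia_i$, where $w$ is a maximizing weight vector. By permutation invariance, $w$ is ordered like $a$. Hence $\psi_n/\hat Q_n$ is nonincreasing.

Fix a sample path on which $\hat Q_n\to Q$ in $L^2$. The functions $\psi_n$ are monotone and satisfy $\psi_n(v)\le v^{-1/2}$. By Helly's theorem, every subsequence has a further subsequence along which $\psi_n$ converges to some $\psi$, almost everywhere and weakly, and $\hat Q_n\to Q$ almost everywhere. Then $\|\psi\|\le1$, and $\psi/Q$ is nonnegative and nonincreasing.

The superlevel sets of $\psi/Q$ are intervals of the form $(0,v)$. Integrating over the levels and using $\Lambda\le0$ gives $\langle\psi,J-Q/\sigma^2\rangle\le0$. Thus $\langle\psi,J\rangle\le\langle\psi,Q\rangle/\sigma^2\le1/\sigma$. We conclude that $\limsup_n\kappa_n\le1/\sigma$ almost surely. Lemma 2 and Fatou's lemma give $C(P)\ge\sigma^2$.

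*Sufficiency.* Suppose $\Lambda(v)>0$. For $\omega\in(0,1)$, let $\mathcal W_n$ consist of the probability vectors with $1-\omega\le nw_i\le1-\omega+\omega/v$. Lemma 3 applies with $\psi$ proportional to $Q(1+z\mathbf 1_{(0,v)})$, where $z=\omega/(v(1-\omega))$. Therefore

$$C(P)=\sigma^2\big(1-2z\Lambda(v)+O(z^2)\big),$$

which is below $\sigma^2$ for small $\omega$.

*The last assertion.* If $s(x)/x$ is nonincreasing, then $J/Q-\sigma^{-2}$ is nondecreasing in $v$. It integrates to zero against $Q^2$, so $\Lambda\le0$. For the standard Laplace law, $s(x)/x=1/x$. For the Student law with $\nu$ degrees of freedom, $s(x)/x=(\nu+1)/(\nu+x^2)$. ∎

### C.2. Proof of Proposition 2

By (3) for the normal law and Fubini's theorem, $\langle G,J\rangle=\int_0^1g/\gamma$. By Lemma 4, $\rho\ge\int_0^1\gamma/g$. The Cauchy–Schwarz inequality then gives $\langle G,J\rangle\ge1/\rho$.

Objective (8) is 2-strongly convex in $\theta$, and Lemma 3 applies with $\psi=2(Q+\lambda G)$. Hence

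$$C(P)=\frac{\sigma^2+2\lambda\rho+\lambda^2}{(1+\lambda\langle G,J\rangle)^2}\le\rho^2+\frac{\rho^2(\sigma^2-\rho^2)}{(\rho+\lambda)^2}.$$

Finally, $\rho\le\sigma$, with equality only when $Q=\sigma G$, that is, when $P$ is normal. ∎
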